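# A Short Proof of the Gaussian Prepivoting Theorem for Finite Population Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test based on a Gaussian prepivoted statistic is exact under Fisher's sharp null and asymptotically conservative under Neyman's weak null, in both completely randomized and rerandomized experiments. We give a short, self-contained proof of this theorem of Cohen and Fogarty. Both of its conclusions follow from one limit theorem for deterministic scores, applied first to the true population and then to a worst-case imputed population. The argument needs no conditional central limit theorem, strong law, theory of random measures, or analysis of Gaussian densities as functions of their covariance. It also removes the fourth moment assumption and allows singular covariance matrices. We make explicit a continuity condition that the original proof uses tacitly, and show that the statement is false without it.

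## 1 Introduction

An experimenter who reports "no effect" may mean that the treatment changed no individual's outcome, which is Fisher's sharp null, or that the individual effects average to zero, which is Neyman's weak null. Randomization tests are exact for the first hypothesis but can reject too often under the second. Studentization repairs this for certain statistics in completely randomized designs (Wu and Ding, 2021). Cohen and Fogarty (2022) found a general repair based on the prepivoting of Beran (1987): the statistic is replaced by one minus its large-sample Gaussian $p$-value. Their Theorem 1 has two conclusions under the weak null. The new statistic is asymptotically dominated by a standard uniform, and its reference distribution converges to the standard uniform.

Their proof combines a finite population central limit theorem and Anderson's inequality with four further tools:

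- a conditional central limit theorem for the reference distribution, imported from Wu and Ding (2021), which rests on strong laws under bounded fourth moments;
- limit theory for rerandomization, from Li, Ding and Rubin (2018);
- two continuity lemmas, proved through Gaussian densities and a metric on Borel sets;
- Hoeffding's two-copy criterion for random measures, in the form of Dümbgen and Del Conte-Zerial (2013), used in both directions.

Later work has carried prepivoting to independent samples (Fogarty, 2021), survey experiments (Yang, Qu and Li, 2021) and preliminary tests of balance (Zhao and Ding, 2023). Fourth moments remain a customary assumption in the analysis of reference distributions; see, for instance, Wang and Chan (2026).

The proof below treats the two conclusions as instances of one statement. Once the observed assignment is fixed, the reference distribution is an ordinary randomization distribution for a fixed population. Chebyshev's inequality shows that most observed assignments produce a well-behaved population. Among those we choose the one whose reference distribution is furthest from uniform. This is a deterministic sequence of populations, so the limit theorem that handles the true population handles it too. That removes the first and fourth tools. The second and third are replaced by one elementary lemma on conditioning, applied both to the design and to the Gaussian laws that define the prepivot.

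The individual devices are not new. Working with the imputed population is the approach of Wu and Ding (2021), and it appears in Cohen and Fogarty's treatment of regression adjustment, where they also suggest that a weak law might suffice. Reduction to deterministic sequences is standard in bootstrap theory (Lehmann and Romano, 2005, §15.4). The conditioning lemma is the continuity-set argument of Li, Ding and Rubin (2018), and the Chebyshev bound follows Li and Ding (2017). The use of Anderson's inequality is Cohen and Fogarty's. Our contribution is the reduction of the whole theorem to these steps.

Section 2 fixes notation, and §3 collects three lemmas. The theorem is stated in §4 and proved in §5, and §6 compares the result with the original. The appendix proves the two classical lemmas, so that only textbook probability is taken for granted. Numbered results of Cohen and Fogarty refer to the arXiv version of their paper.

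## 2 Notation and review

### 2.1 Finite populations and differences in means

Individual $i\in\{1,\dots,N\}$ has fixed potential outcomes $y_i(0),y_i(1)\in\mathbb R^d$ and fixed covariates $x_i\in\mathbb R^k$. All of these may change with $N$. Bars denote averages over the $N$ individuals. The sharp null $H_F$ states that $y_i(1)=y_i(0)$ for all $i$, and the weak null $H_N$ states that $\bar y(1)=\bar y(0)$.

Let $\Omega_{CRE}$ be the set of $w\in\{0,1\}^N$ with exactly $n_1$ ones. Put $n_0=N-n_1$, $p_N=n_1/N$ and $q_N=n_0/N$. For $z,w\in\Omega_{CRE}$, define

$$
S(z,w)=\sqrt N\big(\hat\tau(z,w),\hat\delta(w)\big)=\sqrt N\sum_{i=1}^N\Big(\frac{w_i}{n_1}-\frac{1-w_i}{n_0}\Big)\big(y_i(z_i),x_i\big).
$$

Here $z$ determines which outcomes are seen, and $w$ determines which groups are compared. Every statistic written with arguments $(z,w)$ depends on $z$ only through the observed outcomes $y_i(z_i)$.

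### 2.2 Designs and balance criteria

The design is uniform on

$$\Omega=\{w\in\Omega_{CRE}:\sqrt N\hat\delta(w)\in M\},$$

where $M$ is the set of acceptable imbalances. Complete randomization is the case $M=\mathbb R^k$.

**Condition 1.** The set $M\subseteq\mathbb R^k$ is closed and convex, has non-empty interior, and satisfies $M=-M$.

Unless stated otherwise, $Z$ and $W$ are independent and uniform on $\Omega$. The *randomization distribution* of a statistic $G$ is the law of $G(Z,Z)$. Its *reference distribution* is

$$\hat{\mathcal P}_G(t)=\mathbb P\{G(Z,W)\le t\mid Z\}.$$

### 2.3 Regularity conditions

For an array of vectors $c=(c_1,\dots,c_N)$, write $\Sigma(c)=(N-1)^{-1}\sum_i(c_i-\bar c)(c_i-\bar c)^{\mathsf T}$. For $j\in\{0,1\}$, let

$$u_i(j)=\big(y_i(j)-\bar y(j),\;x_i-\bar x\big)\in\mathbb R^{d+k}.$$

**Assumption 1.** $p_N\to p\in(0,1)$. We write $q=1-p$.

**Assumption 2.** The matrices $\Sigma(u(1))$, $\Sigma(u(0))$ and $\Sigma(u(1)-u(0))$ converge, with limits $\Sigma_1$, $\Sigma_0$ and $\Sigma_\tau$.

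**Assumption 3.** $m_N:=N^{-1}\max_{i,j}\|u_i(j)\|^2\to0$.

Cohen and Fogarty assume that $\sum_{i,j}\|u_i(j)\|^4=O(N)$. This gives $m_N=O(N^{-1/2})$, so Assumption 3 is weaker than theirs. In the present notation, their two limiting covariance matrices are

$$V=\frac{\Sigma_1}{p}+\frac{\Sigma_0}{q}-\Sigma_\tau,\qquad \tilde V=\frac{\Sigma_1}{q}+\frac{\Sigma_0}{p}.$$

## 3 Useful results for sampling and Gaussian measure

Throughout, $\Rightarrow$ denotes convergence in distribution. We write $\gamma_\Lambda$ for the centered Gaussian law with covariance $\Lambda\succeq0$, which may be singular.

### 3.1 Simple random samples

Let $J$ be a uniformly random subset of $\{1,\dots,N\}$ of size $n$. Its inclusion indicators have variance $n(N-n)/N^2$ and pairwise correlation $-1/(N-1)$. Hence $\sum_{i\in J}c_i$ has covariance $n(N-n)\Sigma(c)/N$, and taking the trace gives

$$
\mathbb E\Big\|\sum_{i\in J}c_i-n\bar c\Big\|^2\le\frac nN\sum_{i=1}^N\|c_i\|^2. \tag{1}
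$$

Define the linear statistic with scores $c$ by

$$L_c(w)=N^{-1/2}\sum_{i=1}^N(w_i-p_N)c_i.$$

Call a sequence of deterministic arrays $c$ *$\Lambda$-regular* if $N^{-1}\max_i\|c_i\|^2\to0$ and $p_Nq_N\Sigma(c)\to\Lambda$.

**Lemma 1** (Hájek, 1960). *Suppose Assumption 1 holds, $c$ is $\Lambda$-regular, and $W$ is uniform on $\Omega_{CRE}$. Then $L_c(W)\Rightarrow\gamma_\Lambda$.*

### 3.2 Gaussian comparison and conditioning

**Lemma 2** (Anderson, 1955). *If $\Theta\succeq\Lambda\succeq0$ and $K=-K$ is closed and convex, then $\gamma_\Lambda(K)\ge\gamma_\Theta(K)$.*

Lemmas 1 and 2 are proved in Appendix A. For $(A,B)\sim\gamma_\Lambda$ on $\mathbb R^d\times\mathbb R^k$, let $X_\Lambda$ be a random vector with the law of $A$ given $B\in M$.

**Lemma 3.** *Under Condition 1, $\mathbb P(B\in M)>0$, so $X_\Lambda$ is well defined. If $(A_n,B_n)\Rightarrow\gamma_\Lambda$, then $\mathbb P(B_n\in M)\to\mathbb P(B\in M)$, and the law of $A_n$ given $B_n\in M$ converges weakly to that of $X_\Lambda$.*

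*Proof.* By symmetry and convexity, the origin is interior to $M$, and each ray from the origin meets $\partial M$ at most once. Write $B=R\zeta$ with $\zeta$ standard Gaussian. Then $B\in M$ whenever $\|\zeta\|$ is small, so $\mathbb P(B\in M)>0$. Given the direction of $\zeta$, its length has a continuous law, so $\mathbb P(B\in\partial M)=0$.

For bounded continuous $g$, the function $g(a)1\{b\in M\}$ is therefore continuous $\gamma_\Lambda$-almost everywhere. Thus

$$\mathbb E[g(A_n)1\{B_n\in M\}]\to\mathbb E[g(A)1\{B\in M\}].$$

Divide by the case $g=1$. ∎

## 4 Gaussian prepivoting

### 4.1 The prepivoted statistic and the main theorem

The base statistic is $T(z,w)=f_{\hat\xi(z,w)}\big(\sqrt N\hat\tau(z,w)\big)$, where $\hat\xi$ takes values in a metric space $(\Xi,\rho)$. Let $\hat V(z,w)\succeq0$ be a covariance estimator of order $d+k$. Under $H_N$, the conditions of Cohen and Fogarty read as follows.

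**Condition 2.** The map $(\eta,a)\mapsto f_\eta(a)\ge0$ is jointly continuous, and each $f_\eta$ is even and quasi-convex.

**Condition 3.** For some $\xi,\tilde\xi\in\Xi$, we have $\hat\xi(Z,Z)\to\xi$ and $\hat\xi(Z,W)\to\tilde\xi$ in probability.

**Condition 4.** For some $d\times d$ matrix $\Delta\succeq0$, we have, in probability,

$$\hat V(Z,Z)\to\bar V:=V+\begin{pmatrix}\Delta&0\\0&0\end{pmatrix},\qquad\hat V(Z,W)\to\tilde V.$$

Define

$$F(t;\eta,\Theta)=\mathbb P\{f_\eta(X_\Theta)\le t\}=\frac{\gamma_\Theta\{(a,b):f_\eta(a)\le t,\ b\in M\}}{\gamma_\Theta(\mathbb R^d\times M)}.$$

The Gaussian prepivoted statistic is

$$G(z,w)=F\big(T(z,w);\,\hat\xi(z,w),\,\hat V(z,w)\big).$$

Prepivoting rests on the probability integral transform, which requires a continuous distribution function.

**Condition 5.** The distribution functions $F(\cdot\,;\xi,\bar V)$ and $F(\cdot\,;\tilde\xi,\tilde V)$ are continuous.

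Cohen and Fogarty do not list Condition 5 in their theorem. Their proof uses it when it invokes the probability integral transform and their Lemma 2, which concerns continuous random variables. Fogarty (2021) assumes such continuity explicitly for independent samples. We show in §4.2 that it cannot be omitted.

**Theorem 1.** *Suppose that $H_N$, Assumptions 1–3 and Conditions 1–5 hold. Then:*

*(i) $G(Z,Z)\Rightarrow\tilde U$, where $\tilde U$ takes values in $[0,1]$ and $\mathbb P(\tilde U\le t)\ge t$ for every $t\in[0,1]$;*

*(ii) $\hat{\mathcal P}_G(t)\to t$ in probability for every $t\in[0,1]$.*

**Corollary 1.** *Let $p_{val}=\mathbb P\{G(Z,W)\ge G(Z,Z)\mid Z\}$ and $\alpha\in(0,1)$. Under $H_F$, $\mathbb P(p_{val}\le\alpha)\le\alpha$ at every sample size. Under the hypotheses of Theorem 1, $\limsup_N\mathbb P(p_{val}\le\alpha)\le\alpha$.*

### 4.2 Examples concerning continuity

**Example 1** (The usual statistics). Cohen and Fogarty define Gaussian measures by their densities, so their covariance matrices are nonsingular. When $\bar V$ and $\tilde V$ are nonsingular, $X_{\bar V}$ and $X_{\tilde V}$ have positive densities. Condition 5 then says exactly that the level sets of $f_\xi$ and $f_{\tilde\xi}$ have Lebesgue measure zero. This holds for every positive power of a norm. It therefore covers all of their examples: the absolute difference in means with or without rerandomization, the pooled and unpooled Hotelling statistics, and the maximum absolute $t$-statistic.

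**Example 2** (Failure without Condition 5). The function $f\equiv0$ satisfies Condition 2 and gives $G\equiv1$, contradicting both (i) and (ii). For a less degenerate example, take complete randomization with $d=1$, $V\succ0$ and $f(a)=\min(|a|,1)$. Then $G(Z,Z)=1$ whenever $\sqrt N|\hat\tau(Z,Z)|\ge1$, an event with positive limiting probability. Any limit $\tilde U$ has an atom at one, contradicting (i).

Appendix C proves more: for a fixed function $f$ and nonsingular $\bar V$ and $\tilde V$, Condition 5 is necessary as well as sufficient for the conclusions of the theorem.

## 5 Proof of Theorem 1

### 5.1 A limit theorem for fixed scores

Under $H_N$, both arguments of $G$ that concern us lead to linear statistics:

$$
S(w,w)=L_{c^*}(w),\qquad c^*_i=\frac{u_i(1)}{p_N}+\frac{u_i(0)}{q_N}; \tag{2}
$$

$$
S(z,w)=L_{c^z}(w),\qquad c^z_i=\frac{u_i(z_i)}{p_Nq_N}. \tag{3}
$$

Indeed, the weights $w_i/n_1-(1-w_i)/n_0=(w_i-p_N)/(Np_Nq_N)$ sum to zero. Since $\bar y(1)=\bar y(0)$, we may replace $(y_i(z_i),x_i)$ by $u_i(z_i)$ in the definition of $S$. This gives (3). Setting $z=w$ and using $\sum_iu_i(j)=0$ gives (2).

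Expanding the squares shows that

$$p_Nq_N\Sigma(c^*)=\frac{\Sigma(u(1))}{p_N}+\frac{\Sigma(u(0))}{q_N}-\Sigma(u(1)-u(0)),$$

so $c^*$ is $V$-regular by Assumptions 1–3. By Lemmas 1 and 3, the acceptance probability $|\Omega|/|\Omega_{CRE}|$ then has a positive limit. In particular, $\Omega$ is non-empty for large $N$.

**Proposition 1.** *Let $c$ be $\Lambda$-regular, with $L_c(w)=(A_N(w),\sqrt N\hat\delta(w))$ on $\Omega_{CRE}$. Suppose that $\eta_N(W)\to\eta$ in $\Xi$ and $0\preceq\Theta_N(W)\to\Theta$, both in probability, and that $F(\cdot\,;\eta,\Theta)$ is continuous. Then*

$$F\big(f_{\eta_N(W)}(A_N(W));\,\eta_N(W),\Theta_N(W)\big)\Rightarrow F\big(f_\eta(X_\Lambda);\,\eta,\Theta\big).$$

*Proof.* We use Lemma 3 twice. First, let $(t_n,\eta'_n,\Theta'_n)\to(t,\eta,\Theta)$ be a deterministic sequence. Characteristic functions show that $\gamma_{\Theta'_n}\Rightarrow\gamma_\Theta$, so Lemma 3 gives $X_{\Theta'_n}\Rightarrow X_\Theta$. Therefore

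$$f_{\eta'_n}(X_{\Theta'_n})-t_n\Rightarrow f_\eta(X_\Theta)-t.$$

The limit has no atom at zero, so $F(t_n;\eta'_n,\Theta'_n)\to F(t;\eta,\Theta)$. Thus $F$ is jointly continuous at $(t,\eta,\Theta)$ for every $t$.

Second, the uniform law on $\Omega$ is the uniform law on $\Omega_{CRE}$ conditioned on $\sqrt N\hat\delta\in M$. Lemmas 1 and 3 therefore give $A_N(W)\Rightarrow X_\Lambda$. Slutsky's lemma and the continuous mapping theorem complete the proof. ∎

### 5.2 The randomization distribution

Put $H=F(\cdot\,;\xi,\bar V)$. By (2) and Conditions 3–5, Proposition 1 applies to $c^*$ with $\Lambda=V$ and $\Theta=\bar V$. It gives

$$G(Z,Z)\Rightarrow\tilde U:=H(f_\xi(X_V)).$$

Fix $t\in[0,1]$. Since $H$ is continuous and nondecreasing, the set $K=\{a:H(f_\xi(a))\le t\}\times M$ is closed, convex and symmetric. The matrices $V$ and $\bar V$ share their covariate block, so $\gamma_V(\mathbb R^d\times M)=\gamma_{\bar V}(\mathbb R^d\times M)$. By Lemma 2 and the probability integral transform,

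$$
\mathbb P(\tilde U\le t)=\frac{\gamma_V(K)}{\gamma_V(\mathbb R^d\times M)}\ge\frac{\gamma_{\bar V}(K)}{\gamma_{\bar V}(\mathbb R^d\times M)}=\mathbb P\{H(f_\xi(X_{\bar V}))\le t\}=t.
$$

This proves (i).

### 5.3 The reference distribution

Let $\Lambda_N(z)=p_Nq_N\Sigma(c^z)$. We first show that

$$\Lambda_N(Z)\to\tilde V\quad\text{in probability.}\tag{4}$$

Because $|\Omega|/|\Omega_{CRE}|$ has a positive limit, it suffices to prove this for $Z$ uniform on $\Omega_{CRE}$. Let $g_i(j)$ be a fixed entry of $u_i(j)$ or of $u_i(j)u_i(j)^{\mathsf T}$. The average $N^{-1}\sum_ig_i(Z_i)$ has mean $p_N\bar g(1)+q_N\bar g(0)$. By (1), its variance is at most

$$
\frac1{N^2}\sum_i\{g_i(1)-g_i(0)\}^2\le2\Big(\frac1N+m_N\Big)\frac1N\sum_{i,j}\|u_i(j)\|^2\to0.
$$

So the vectors $u_i(Z_i)$ have average tending to zero and second moment matrix tending to $p\Sigma_1+q\Sigma_0$, in probability. Division by $pq$ gives (4).

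Return to $Z$ and $W$ uniform on $\Omega$. For $z\in\Omega$, set

$$
D_N(z)=\mathbb E\min\Big\{1,\ \|\Lambda_N(z)-\tilde V\|+\|\hat V(z,W)-\tilde V\|+\rho\big(\hat\xi(z,W),\tilde\xi\big)\Big\}.
$$

By (4) and Conditions 3 and 4, $\epsilon_N:=\{\mathbb ED_N(Z)\}^{1/2}\to0$. By Markov's inequality, the finite set

$$\Gamma_N=\{z\in\Omega:D_N(z)\le\epsilon_N\}$$

contains $Z$ with probability at least $1-\epsilon_N$.

Fix $t\in[0,1]$, and choose $z_N\in\Gamma_N$ to maximize $|\mathbb P\{G(z,W)\le t\}-t|$. Since $D_N(z_N)\to0$, we have $\Lambda_N(z_N)\to\tilde V$, while $\hat V(z_N,W)\to\tilde V$ and $\hat\xi(z_N,W)\to\tilde\xi$ in probability. Also, $N^{-1}\max_i\|c^z_i\|^2\le m_N/(p_Nq_N)^2$ for every $z$. The deterministic arrays $c^{z_N}$ are therefore $\tilde V$-regular.

By (3), Proposition 1 applies with $\Lambda=\Theta=\tilde V$, and gives

$$G(z_N,W)\Rightarrow F\big(f_{\tilde\xi}(X_{\tilde V});\tilde\xi,\tilde V\big).$$

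This limit is standard uniform by the probability integral transform. On the event $\{Z\in\Gamma_N\}$, the choice of $z_N$ yields

$$|\hat{\mathcal P}_G(t)-t|\le|\mathbb P\{G(z_N,W)\le t\}-t|\to0.$$

This proves (ii). ∎

## 6 Discussion

The two halves of Theorem 1 differ only in the pair $(\Lambda,\Theta)$ supplied to Proposition 1. For the true population the pair is $(V,\bar V)$, and the excess covariance makes the test conservative. For a typical imputed population the pair is $(\tilde V,\tilde V)$, and the limit is exactly uniform.

Cohen and Fogarty prove (i) under Assumption 3 but require bounded fourth moments for (ii). Their appendix leaves open whether the results that use fourth moments hold under weaker assumptions. Section 5.3 answers this for their Theorem 1. Assumption 3 passes to every imputed population, and it already controls the variance needed for (4). Since §§3–5 never invert a covariance matrix, the theorem also allows collinear outcomes and covariates.

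---

# Appendix

## A Proofs of the classical lemmas

Both arguments are known. The first is the coupling of Hájek (1960). The second derives Anderson's inequality from the theorem of Prékopa (1973), which we prove by the classical comparison of level sets; see Brascamp and Lieb (1976).

**Proof of Lemma 1.** Centering $c$ preserves regularity and does not change $L_c$ on $\Omega_{CRE}$, so assume $\bar c=0$. Then $\sum_i\|c_i\|^2=O(N)$.

Take independent standard uniforms $U_1,\dots,U_N$. Let $W$ indicate the $n_1$ smallest, let $W'_i=1\{U_i\le p_N\}$, and let $n'=\sum_iW_i'$. The ranks of the $U_i$ are independent of $n'$. Given $n'$, the vectors $W$ and $W'$ therefore differ on a uniformly random set of size $|n'-n_1|$, and $W_i-W_i'$ has constant sign on that set. By (1) and $\mathbb E|n'-n_1|\le\sqrt N$,

$$\mathbb E\|L_c(W)-L_c(W')\|^2\le\frac{\mathbb E|n'-n_1|}{N^2}\sum_i\|c_i\|^2=O(N^{-1/2}).$$

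Now $L_c(W')$ is a sum of independent centered vectors, each bounded in norm by $N^{-1/2}\max_i\|c_i\|\to0$. Its covariance is $(1-N^{-1})p_Nq_N\Sigma(c)\to\Lambda$. The Lindeberg–Feller theorem gives $L_c(W')\Rightarrow\gamma_\Lambda$, and the lemma follows. ∎

**Proof of Lemma 2.** We first show that integrating out one variable preserves log-concavity. Let $h(v,s)\ge0$ be bounded, log-concave, and integrable in $s\in\mathbb R$, and put $\psi(v)=\int h(v,s)\,ds$. Take $v_0,v_1$ with $\psi(v_0),\psi(v_1)>0$, and take $\lambda\in(0,1)$. Set $b_j=\sup_sh(v_j,s)$ for $j=0,1$, and

$$v_\lambda=(1-\lambda)v_0+\lambda v_1,\qquad b_\lambda=b_0^{1-\lambda}b_1^\lambda.$$

For $0<r<1$ and $j\in\{0,\lambda,1\}$, the sets $I_j(r)=\{s:h(v_j,s)>rb_j\}$ are intervals. The intervals $I_0(r)$ and $I_1(r)$ are non-empty, and log-concavity gives $I_\lambda(r)\supseteq(1-\lambda)I_0(r)+\lambda I_1(r)$. Integrate their lengths over $r\in(0,1)$ and apply the arithmetic–geometric mean inequality:

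$$\frac{\psi(v_\lambda)}{b_\lambda}\ge(1-\lambda)\frac{\psi(v_0)}{b_0}+\lambda\frac{\psi(v_1)}{b_1}\ge\frac{\psi(v_0)^{1-\lambda}\psi(v_1)^\lambda}{b_\lambda}.$$

Thus $\psi$ is log-concave.

Now let $s$ be a vector, and apply this one coordinate at a time to the log-concave function $1\{\Lambda^{1/2}s+v\in K\}e^{-\|s\|^2/2}$. The Gaussian factor ensures boundedness and integrability at each step. It follows that $g(v)=\gamma_\Lambda(K-v)$ is log-concave. It is also even, so

$$g(0)\ge\{g(v)g(-v)\}^{1/2}=g(v).$$

Averaging over $v\sim\gamma_{\Theta-\Lambda}$ gives $\gamma_\Lambda(K)\ge\gamma_\Theta(K)$. ∎

## B Proof of Corollary 1

Under $H_F$, $G(z,w)=g(w)$ does not depend on $z$. If some assignment has $p$-value at most $\alpha$, let $w_0$ minimize $g$ among such assignments. Then

$$\mathbb P(p_{val}\le\alpha)\le\mathbb P\{g(Z)\ge g(w_0)\}\le\alpha.$$

Under the hypotheses of Theorem 1, fix $t\in(0,1-\alpha)$. If $G(Z,Z)\le t$, then $p_{val}\ge1-\hat{\mathcal P}_G(t)$. By (ii), this lower bound exceeds $\alpha$ with probability tending to one. By (i) and the portmanteau theorem,

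$$\limsup_N\mathbb P(p_{val}\le\alpha)\le\limsup_N\mathbb P\{G(Z,Z)\ge t\}\le\mathbb P(\tilde U\ge t)\le1-t.$$

Let $t\uparrow1-\alpha$. ∎

## C Discussing Condition 5

The following result is not used in the proof of Theorem 1.

**Proposition 2.** *Suppose that $H_N$, Assumptions 1–3 and Conditions 1–4 hold, that $\hat\xi\equiv\eta$ is constant, and that $\bar V,\tilde V\succ0$. If Condition 5 fails, then conclusion (ii) of Theorem 1 fails.*

*Proof.* By Example 1, some level set $\{f_\eta=s\}$ has positive Lebesgue measure. It is the difference of the convex sets $\{f_\eta\le s\}$ and $\{f_\eta<s\}$, whose boundaries have measure zero. It therefore contains a non-empty open set $O$. Put $\beta=\mathbb P(X_{\tilde V}\in O)>0$ and $t_0=F(s;\eta,\tilde V)$.

The construction of $\Gamma_N$ in §5.3 did not use Condition 5. Choose $z_N\in\Gamma_N$ to minimize

$$\pi_N(z)=\mathbb P\{|G(z,W)-t_0|<\beta/4\}.$$

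As in §5.3, $c^{z_N}$ is $\tilde V$-regular and $\hat V(z_N,W)\to\tilde V$ in probability. Lemmas 1 and 3 give $\sqrt N\hat\tau(z_N,W)\Rightarrow X_{\tilde V}$.

When $\sqrt N\hat\tau(z_N,W)\in O$, the statistic $G(z_N,W)$ equals $F(s;\eta,\hat V(z_N,W))$. This quantity tends to $t_0$ in probability, because $F(s;\eta,\cdot)$ is continuous at $\tilde V\succ0$ by Scheffé's lemma. Hence $\liminf_N\pi_N(z_N)\ge\beta$. It follows that, with probability tending to one,

$$\hat{\mathcal P}_G(t_0+\beta/4)-\hat{\mathcal P}_G(t_0-\beta/4)\ge3\beta/4.$$

Under (ii), the left side would converge in probability to a number no larger than $\beta/2$. ∎
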